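# One-Round Joins of Almost Complete Relations with Heterogeneous Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-round evaluation of full Conjunctive Queries without self-joins on machines of different speeds. All relations have the same arity, and each misses only a small fraction $\varepsilon$ of the possible tuples. For such inputs, the lower bound of Frisk and Koutris and their algorithm are a factor $\lambda=\log(1/\varepsilon)$ apart, even if every message is optimally compressed. We show that in general neither bound is tight.

We consider algorithms that never err, with one input server per relation and inputs that are polynomially larger than the number $p$ of machines. For every query over binary relations whose graph is not a triangle, and for all speeds, we determine the optimal load up to a constant factor. On $p\ge\lambda$ equal machines it is $\Theta(s(\lambda/p)^{1/\tau})$, where $s$ is the number of missing tuples per relation and $\tau$ is the fractional vertex cover number. The triangle is a true exception. For $p\ge\varepsilon^{-\Omega(1)}$, its dependence on $\lambda$ is $\lambda^{1/3}$, up to a factor $\log\lambda$, rather than $\lambda^{2/3}$. In particular, coded messages beat HyperCube by an unbounded factor on uniformly random inputs.

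## 1 Introduction

The *massively parallel computation* (MPC) model of Beame, Koutris and Suciu [4] measures a parallel algorithm by its *load*, the largest number of bits that any machine receives. For one-round joins of data without skew, the standard algorithm is HyperCube [1]. It gives each machine a hyperrectangle of potential answers, together with the part of the input that this hyperrectangle needs.

Frisk and Koutris [13] extended this theory to heterogeneous clusters, in which machine $c$ has a weight $w_c$ and pays $N/w_c$ for receiving $N$ bits. One of their two input classes consists of *$\theta$-dense* databases, where a relation of arity $r$ contains a fraction $\theta$ of $[n]^r$. They treat $\theta$ as a constant. Their lower bound argument loses the factor

$$\gamma(\theta)=1+\frac{(1-\theta)\log(1-\theta)}{\theta\log\theta},$$

and they note that it diverges as $\theta\to1$ [13, Appendix D]. This regime arises, for example, when every atom is the negation of a sparse relation.

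Write $\theta=1-\varepsilon$, $s=\varepsilon n^r$ and $\lambda=\log(1/\varepsilon)$. Then $\gamma=\Theta(\lambda)$, and a relation has entropy $\Theta(s\lambda)$. If $\tau$ is the fractional vertex cover number of the query, the methods of [13] place the optimal load between

$$\Omega\!\left(\frac{s}{\|\mathbf w\|_\tau}\right)\qquad\text{and}\qquad O\!\left(\frac{s\lambda}{\|\mathbf w\|_\tau}\right).$$

The upper bound here already assumes optimal compression. The gap is constant for constant $\theta$, and can grow to order $\log n$. On matching databases, entropy determines the load [4], so one might expect $\gamma$ to be an artifact of the proof. We show that only part of it can be removed, and we identify that part.

**Our Contributions.** All results use the model and size assumptions of Section 3.

- We give an algorithm for every query and all weights (Section 4). If no weight exceeds $\|\mathbf w\|_\tau/\lambda^{1/\tau}$, its load is $O(s\lambda^{1/\tau}/\|\mathbf w\|_\tau)$. This beats every HyperCube-style algorithm by a factor $\Omega(\lambda^{1-1/\tau})$.
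- We prove a lower bound for arbitrary message encodings that is stronger than the edge packing bound (Section 5). It matches our algorithm, for all weights, on every binary query except the triangle. It also matches on queries of any arity that have a maximum edge packing with an atom of weight one.
- We give a better algorithm for the triangle (Section 6). If no weight exceeds $\varepsilon^{\Omega(1)}\|\mathbf w\|_{3/2}$, the optimal load is $s\lambda^{1/3}/\|\mathbf w\|_{3/2}$ up to a factor $O(\log\lambda)$. The result extends to all Loomis–Whitney joins.

As an illustration, take binary relations that each miss $n$ tuples, and $p=n^{\delta}$ machines of weight one, with $0<\delta<1/4$.

| Query | Previous lower bound | Compressed HyperCube | Optimal load |
|---|---|---|---|
| 4-cycle | $n/p^{1/2}$ | $n\log n/p^{1/2}$ | $\Theta(n(\log n)^{1/2}/p^{1/2})$ |
| 5-cycle | $n/p^{2/5}$ | $n\log n/p^{2/5}$ | $\Theta(n(\log n)^{2/5}/p^{2/5})$ |
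| Triangle | $n/p^{2/3}$ | $n\log n/p^{2/3}$ | $n(\log n)^{1/3}/p^{2/3}$, within $O(\log\log n)$ |

**Technical Ideas.** Call a missing tuple a *hole*. Locating a hole takes $\lambda$ bits. A Bloom filter with $O(1)$ bits per hole, however, already certifies that most other tuples are present. Our first algorithm covers the output space $\Theta(\lambda)$ times with such filters. Replication increases the load only by the factor $\lambda^{1/\tau}$, which is less than the factor $\lambda$ paid for full precision.

Earlier lower bounds count the answers that a machine knows. Such a count cannot show that replication is needed, since one layer of filters already finds most answers. We instead exhibit a single answer that every machine misses. We fix all but a few relations, and split the machines that could report a potential answer into groups, one per remaining relation. Each group receives too few bits about its relation, so the groups can be defeated independently.

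For the triangle, we construct filters whose false positives are coordinated. A machine holds filters for $\Theta(\lambda)$ regions. For each region it has a different constant-size set of partners, with whom it shares no false positive in that region.

## 2 Related Work

**MPC Algorithms.** The one-round lower bound through known tuples and Friedgut's inequality is due to Beame et al. [4]. Frisk and Koutris [13] adapted it to heterogeneous machines and to every $\theta\in(0,1)$, and theirs is the closest work to ours. Other work treats skewed inputs [15], several rounds [12] and tree networks [14]. To our knowledge, none of it determines the dependence on density. Coding is known to help in MapReduce when multicast and side information are available [16]. Our algorithms use neither.

**Filters and Induced Matchings.** Section 4 uses Bloom filters [5]. The code in Section 6 stores a prescribed value at each hole, like a Bloomier filter [6], and uses perfect hashing [10]. It moves between codewords along nearly orthogonal vectors, an idea from the Ruzsa–Szemerédi graphs of Fischer et al. [9]. See [2] for other uses of such graphs in communication. Indexing the codewords by a cube, with partners along its lines, follows two-server private information retrieval [7]. All codes that we use are proved in full below.

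## 3 Background

**Conjunctive Queries.** We fix a query $q(x_1,\dots,x_k)\text{ :- }S_1,\dots,S_l$ without projections, selections or self-joins, in which every atom has arity $r$. For $\mathbf a\in[n]^k$, we write $a_j$ for its projection on $S_j$.

A *fractional edge packing* $\mathbf u$ gives the atoms nonnegative weights that sum to at most one at each variable. A *fractional vertex cover* $\mathbf v$ gives the variables nonnegative weights that sum to at least one in each atom. Their total weights are $u$ and $v$, and $\tau=\max u=\min v$. Logarithms are binary, and hidden constants depend only on $q$ unless stated otherwise.

We use the inequality of Finner [8] (see also Friedgut [11]). Let $F_j\ge0$ be functions of independent random variables. Let $u_j\ge0$ be weights such that, for each variable, the functions depending on it have total weight at most one. Then

$$\mathbb E\prod_jF_j^{u_j}\le\prod_j(\mathbb E F_j)^{u_j}.\tag{1}$$

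**Input Distribution.** An *instance* has $S_j=[n]^r\setminus Z_j$, where each set $Z_j$ of holes has size $s=\varepsilon n^r$. In a *random instance*, the $Z_j$ are uniform and independent. Throughout the paper we assume

$$\varepsilon\le\frac1{4l},\qquad n\ge4p^2,\qquad s\ge C_q\,p^{2r}\log n,\tag{2}$$

for a large enough constant $C_q$. In particular, $2\le\lambda\le r\log n$.

**Computation Model.** We use the input-server model in which the lower bounds of [4, 13] are proved. Server $j$ holds $S_j$ and sends one bit string to each of the $p$ machines. Each machine then outputs tuples. Local computation is free, and all parties may share a random string.

The union of the outputs must equal the query answer for every instance and every random string. The algorithm *has load $L$* if, with probability at least $1/2$ over a random instance and the random string, every machine $c$ receives at most $Lw_c$ bits.

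Our algorithms satisfy stronger guarantees. Without randomness, they meet their load bounds on a random instance with probability at least $1-1/n$. With random hashing, they meet them on any fixed instance with probability $1-O(p^{6r}/(\varepsilon n))$.

## 4 The Upper Bound

Let $\Phi(b)=\min\{b,b^\tau\}$, and define $L^*$ by

$$\sum_{c\in[p]}\Phi\!\left(\frac{L^*w_c}{s}\right)=\lambda.\tag{3}$$

**Theorem 1.** *Under (2), for all weights, $q$ can be computed in one round with load $O(L^*)$.*

If $\max_cw_c\le\|\mathbf w\|_\tau/\lambda^{1/\tau}$, then $L^*=s\lambda^{1/\tau}/\|\mathbf w\|_\tau$. On $p\le\lambda$ machines of weight one, $L^*=s\lambda/p$, so every query has linear speedup in this range. We will also use that

$$\Phi(Kb)\ge K\Phi(b)\quad\text{for }K\ge1.\tag{4}$$

For example, (4) gives $L^*\le s\lambda/\|\mathbf w\|_\tau$ for all weights.

### 4.1 Partitioning the Space

We need a dyadic form of the Packing Theorem of [13]. A *dyadic box* is a product of intervals of the form $[m2^{-e},(m+1)2^{-e})$.

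**Lemma 2.** *Let $\mathbf v$ be a fractional vertex cover with all $v_i\le1$. Let numbers $f_c\in(0,1]$ satisfy $\sum_cf_c^v\ge1$. Then $[0,1)^k$ can be partitioned into dyadic boxes, at most one for each $c$, such that box $c$ has all sides at least $f_c$ and its projection on each atom has volume at most $2^{r+1}f_c$.*

*Proof.* Let $e_c=\lfloor\log(1/f_c)\rfloor$, and give box $c$ the side $2^{-\lfloor e_cv_i\rfloor}\ge f_c^{v_i}$ along $x_i$. Its volume is at least $f_c^v$, and its projections have volume at most $2^{r-e_c}\le2^{r+1}f_c$.

Place the boxes in nondecreasing order of $e_c$. The covered region is always a union of dyadic boxes of the current shape. Hence the current box fits into the uncovered region, unless that region is empty. The volumes sum to at least one, so the cube is eventually covered. ∎

Let $Q$ be the power of two in $[2p^2,4p^2)$, and cut $[0,1)$ into $Q$ equal intervals. For each variable, we map the values in $[n]$ to these intervals. A dyadic box with sides at least $1/Q$ then represents a hyperrectangle of $[n]^k$, and the tuples of each atom fall into $Q^r$ *cells*. A relation is *balanced* if each cell has at most $2^rn^r/Q^r$ tuples, of which at most $2^{r+1}s/Q^r$ are holes.

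**Lemma 3.** *If the maps are fixed and as even as possible, all relations of a random instance are balanced with probability at least $1-1/n$. If the maps are independent random functions, all relations of any fixed instance are balanced with probability $1-O(p^{6r}/(\varepsilon n))$.*

*Proof.* In the first case, each interval receives at most $2n/Q$ values. The number of holes in a cell is hypergeometric with mean at most $2^rs/Q^r$. By the Chernoff bound and (2), the failure probability is at most $lQ^r\exp(-2^rs/(3Q^r))\le1/n$.

In the second case, Chebyshev's inequality shows that an interval receives more than $2n/Q$ values with probability at most $Q/n$. The number of holes in a cell has mean $s/Q^r$. Its variance is at most $srn^{r-1}$, because holes that differ in every coordinate are mapped independently. It therefore exceeds twice its mean with probability at most $rQ^{2r}/(\varepsilon n)$. A union bound finishes the proof. ∎

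A server whose relation is not balanced sends all of it to every machine. This preserves correctness, so we describe the messages only for balanced relations. For $\mu\ge Q^{-r}$, let $h(\mu)=\lceil2^{r+1}\mu s\rceil$. A union of cells of volume at most $\mu$ has at most $h(\mu)/\varepsilon$ tuples and at most $h(\mu)$ holes. By (2), we have $\lambda\le h(\mu)=O(\mu s)$.

### 4.2 Spreading a Filter

A *filter* for $Z\subseteq X$ is a set $U$ with $Z\subseteq U\subseteq X$. A machine that knows a filter for the holes is certain that every tuple of $X\setminus U$ is present. Both of our codes rely on two simple facts.

**(a)** Suppose that a randomized encoding succeeds with probability at least $1/2$ for each admissible $Z\subseteq X$. By the union bound, some fixed list of $|X|+1$ seeds contains a successful seed for every such $Z$. The encoder can name that seed with $\lceil\log(|X|+1)\rceil$ bits.

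**(b)** Suppose that each element of $X$ is *exceptional* with probability at most $\varepsilon^2$. With probability at least $1/2$, there are at most $2\varepsilon^2|X|$ exceptional elements. They can then be listed with $\lceil|X|H_2(2\varepsilon^2)\rceil=O(\varepsilon|X|+1)$ bits, where $H_2$ is the binary entropy.

**Lemma 4.** *Let $h\ge\lambda$ and $R\ge\lambda/8$ be integers, and let $|X|\le h/\varepsilon$. Every $Z\subseteq X$ with $|Z|\le h$ can be encoded as $R$ strings of $O(h)$ bits, each of which determines a filter for $Z$, such that every $a\in X\setminus Z$ lies in fewer than $R/l$ of these filters.*

*Proof.* Take independent random functions $\varphi_\nu:X\to[2^{17l}h]$ for $\nu\in[R]$. Call $a\notin Z$ exceptional if $\varphi_\nu(a)\in\varphi_\nu(Z)$ for at least $R/l$ indices $\nu$. This has probability at most $2^R(2^{-17l})^{R/l}=2^{-16R}\le\varepsilon^2$.

By (a) and (b), a successful seed and the exceptional set $E$ can be described in $O(h)$ bits. String $\nu$ consists of this description and the bitmap of $\varphi_\nu(Z)$. Its filter is $\varphi_\nu^{-1}(\varphi_\nu(Z))\setminus E$. ∎

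### 4.3 Putting Everything Together

*Proof of Theorem 1.* Let $b_c=L^*w_c/s$. Machines with $b_c<1/(2p)$ stay idle; they contribute at most $1/2$ to (3). A machine with $b_c>1$ simulates $\lceil b_c\rceil$ virtual machines of size $f=1$. Every other machine is one virtual machine of size $f=b_c$. The sizes satisfy $\sum f^\tau\ge\lambda-1/2$.

Greedily form groups of virtual machines, each with $1\le\sum f^\tau<2$. This gives $R>(\lambda-3/2)/2\ge\lambda/8$ groups. Each group partitions the whole space by Lemma 2, using a minimum vertex cover.

Each server applies Lemma 4 to each of its cells, with $h=h(Q^{-r})$. A virtual machine in group $\nu$ receives string $\nu$ for every cell in the projections of its box. These are $O(fQ^r)$ strings of $O(s/Q^r)$ bits each. Thus machine $c$ receives $O(b_cs)=O(L^*w_c)$ bits.

A virtual machine outputs each point $\mathbf a$ of its box for which every $a_j$ avoids the corresponding filter. All such points are answers. Conversely, let $\mathbf a$ be an answer. Each $a_j$ lies in the filters of fewer than $R/l$ groups, so in some group all $l$ tuples avoid their filters. The member of that group whose box contains $\mathbf a$ outputs it. ∎

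## 5 Lower Bounds

Our lower bound depends on an edge packing together with a set of atoms.

**Definition 5.** A nonempty set $J\subseteq[l]$ of atoms is *separated* for the packing $\mathbf u$ if every atom outside $J$ with positive weight shares variables with at most one atom of $J$.

A single atom is always separated. Atoms of $J$ may share variables with each other.

**Theorem 6.** *Assume (2). Let $J$ be separated for a fractional edge packing $\mathbf u\ne0$, and suppose that $\rho=\sum_{i\in J}u_i\le1$. Every one-round algorithm that never errs and has load $L$ satisfies*

$$\sum_{c\in[p]}\min\left\{\frac{Lw_c}{s},\ \lambda^{1-\rho}\left(\frac{Lw_c}{s}\right)^{u}\right\}=\Omega(\lambda).$$

*In particular, $L=\Omega(s\lambda^{\rho/u}/\|\mathbf w\|_u)$.*

Before proving this, we show when it matches Theorem 1. For $r=2$, the *graph* of $q$ is the simple graph that joins two variables if they occur together in an atom.

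**Theorem 7.** *Under (2), the optimal load is $\Theta(L^*)$ for all weights in each of the following cases:*

1. *some maximum fractional edge packing gives an atom weight one;*
2. *$r=2$ and the graph of $q$ is not a triangle.*

*Proof.* It suffices to find a maximum packing and a separated set with $\rho=1$. Theorem 6 then gives $\sum_c\Phi(Lw_c/s)=\Omega(\lambda)$, and (4) gives $L=\Omega(L^*)$. In case 1, take the atom of weight one.

In case 2, we use the classical fact that a graph has a maximum fractional matching supported on vertex-disjoint edges of weight $1$ and odd cycles with edge weights $1/2$ [3]. We may assume that there is no edge of weight one.

- If the support contains two cycles, let $J$ contain one edge from each.
- If it contains a cycle of length at least five, let $J$ consist of two adjacent edges of that cycle.

In both situations, no other edge of the support meets both edges of $J$. Otherwise the support is a single triangle, and $\tau=3/2$. An edge at a fourth variable would be disjoint from some edge of this triangle, which would give $\tau\ge2$. Hence the graph itself is a triangle. ∎

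### 5.1 Known and Settled Tuples

Take an algorithm with load $L$, and fix a random string for which the load bound holds on at least half of the instances. Let $\mathcal F_j$ be the family of hole sets for which server $j$ sends at most $Lw_c$ bits to each machine $c$. Each $\mathcal F_j$ contains at least half of all hole sets.

Define $f_c$ so that there are exactly $2^{sf_c}$ strings of length at most $Lw_c$. Then $f_c\le2Lw_c/s$, and either $f_c=0$ or $f_c\ge1/s$. For a set $C$ of machines, let $f(C)=\sum_{c\in C}f_c$.

For $Z\in\mathcal F_j$, machine $c$ *knows* a tuple if that tuple belongs to no $Z'\in\mathcal F_j$ that produces the same message to $c$ as $Z$. Let $K_{c,j}(Z)$ be the set of known tuples, and let $\kappa_{c,j}=|K_{c,j}(Z)|/n^r$.

If $c$ outputs $\mathbf a$ on an instance in $\prod_j\mathcal F_j$, then it knows every $a_j$. Otherwise we could turn $a_j$ into a hole without changing what $c$ receives. The first lemma is the standard bound on known tuples, in the spirit of [4, 13].

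**Lemma 8.** *If $f_c>0$ and $Z$ is uniform in $\mathcal F_j$, then $\mathbb E\,\kappa_{c,j}\le2f_c$.*

*Proof.* A uniform hole set avoids a fixed set of density $\kappa$ with probability at most $(1-\kappa)^s\le2^{-\kappa s}$. Within $\mathcal F_j$, a message whose known set has density $\kappa$ therefore has probability at most $2^{1-\kappa s}$. So the entropy of the message is at least $s\,\mathbb E\kappa_{c,j}-1$. It is also at most $sf_c$, and $sf_c\ge1$. ∎

The second lemma shows that knowing tuples *whenever they are present* is more expensive by a factor of order $\lambda$. A set $C$ of machines *settles* the tuple $a$ of atom $j$ if, for every $Z\in\mathcal F_j$ with $a\notin Z$, some machine in $C$ knows $a$.

**Lemma 9.** *If $\eta s\ge16$ and $C$ settles at least $\eta n^r$ tuples of an atom, then $f(C)\ge\eta\lambda/4$.*

*Proof.* Let $A$ be the set of settled tuples of atom $j$. For $Z\in\mathcal F_j$, the messages to $C$ determine the set $Z\cap A=A\setminus\bigcup_{c\in C}K_{c,j}(Z)$.

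For a uniform hole set, $|Z\cap A|$ has mean at least $\eta s$ and variance at most its mean. By Chebyshev's inequality, it is at least $\eta s/2$ with probability at least $3/4$. With probability at least $1/4$, this holds and also $Z\in\mathcal F_j$.

A given set of at least $\eta s/2$ tuples is contained in $Z$ with probability at most $\varepsilon^{\eta s/2}$. Thus $2^{sf(C)}\varepsilon^{\eta s/2}\ge1/4$, and so $sf(C)\ge\eta s\lambda/2-2\ge\eta s\lambda/4$. ∎

### 5.2 Finding a Missed Answer

Fix arbitrary $Z_j\in\mathcal F_j$ for all $j\notin J$. Let $P$ be the set of atoms outside $J$ with positive weight. For $i\in J$, let $P_i\subseteq P$ contain the atoms that share a variable with $S_i$, and let $P_0$ contain the rest of $P$. Since $J$ is separated, these sets partition $P$.

Let $\mathbf a$ be uniform in $[n]^k$, and let $\mathbf y$ be its restriction to the variables that occur in no atom of $J$. For $i\in J\cup\{0\}$, define

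$$G_{c,i}(\mathbf a)=\prod_{j\in P_i}\mathbf 1[a_j\in K_{c,j}(Z_j)],\qquad\alpha_{c,i}(\mathbf y)=\mathbb E[G_{c,i}\mid\mathbf y].$$

Once $\mathbf y$ is fixed, $G_{c,0}$ is constant. For $i\in J$, the function $G_{c,i}$ then depends only on variables that lie in $S_i$ and in no other atom of $J$. In particular, the $G_{c,i}$ are independent given $\mathbf y$.

Define the *price* of machine $c$ at $\mathbf y$ by

$$\psi_c(\mathbf y)=\min\left\{\lambda\prod_{i'}\alpha_{c,i'}(\mathbf y),\ \ \min_{i\in J}\ f_c\prod_{i'\ne i}\alpha_{c,i'}(\mathbf y)\right\},\tag{5}$$

where $i'$ ranges over $J\cup\{0\}$.

**Lemma 10.** $\sum_c\mathbb E_{\mathbf y}\,\psi_c(\mathbf y)\ge\lambda/(64l)$.

*Proof.* For each $\mathbf y$, label each machine by a term that attains the minimum in (5). The first term has label $0$, and the others have labels $i\in J$. Define the following sets of machines.

- $C_0(\mathbf a)$ contains the machines with label $0$ and $G_{c,i'}(\mathbf a)=1$ for all $i'$.
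- For $i\in J$, $C_i(\mathbf a)$ contains the machines with label $i$ and $G_{c,i'}(\mathbf a)=1$ for all $i'\ne i$.

The key property is that $C_i(\mathbf a)$ does not depend on the variables of $S_i$. By conditional independence,

$$\sum_c\mathbb E\,\psi_c=\mathbb E\,T(\mathbf a),\qquad\text{where}\quad T(\mathbf a)=\lambda|C_0(\mathbf a)|+\sum_{i\in J}f(C_i(\mathbf a)).$$

Let $\eta=1/(4l)$, and suppose that $\mathbb E\,T<\eta\lambda/16$. Consider three events.

1. $T(\mathbf a)\ge\eta\lambda/4$. By Markov's inequality, this has probability less than $1/4$.
2. For some $i\in J$, we have $f(C_i(\mathbf a))<\eta\lambda/4$ and $C_i(\mathbf a)$ settles the tuple $a_i$ of atom $i$. Fixing the variables outside $S_i$ fixes $C_i(\mathbf a)$ and leaves $a_i$ uniform. By Lemma 9, the event has probability at most $|J|\eta\le1/4$.
3. $a_j\in Z_j$ for some $j\notin J$. This has probability at most $l\varepsilon\le1/4$.

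Choose $\mathbf a$ outside all three events. Then $C_0(\mathbf a)$ is empty, and no $C_i(\mathbf a)$ settles $a_i$. For each $i\in J$, we can therefore choose $Z_i\in\mathcal F_i$ such that $a_i$ is present but unknown to every machine of $C_i(\mathbf a)$. These choices are made at different servers and do not affect one another.

In the resulting instance $\mathbf a$ is an answer, so some machine $c$ knows all of its tuples. All $G_{c,i'}(\mathbf a)$ then equal one, so $c$ belongs to the set $C_i(\mathbf a)$ given by its label. This is impossible both for $i=0$ and for $i\in J$. ∎

*Proof of Theorem 6.* We bound the expected price of a machine $c$ from above. Clearly $\psi_c\le f_c$, so we may assume $f_c>0$. A minimum is at most any weighted geometric mean. Give the first term of (5) the weight $1-\rho$, and term $i$ the weight $u_i$. This yields

$$\psi_c\le\lambda^{1-\rho}f_c^{\rho}\;\alpha_{c,0}\prod_{i\in J}\alpha_{c,i}^{1-u_i}.$$

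Let $\kappa_{c,j}(\mathbf y)=\Pr[a_j\in K_{c,j}(Z_j)\mid\mathbf y]$, whose average over $\mathbf y$ is $\kappa_{c,j}$. If $i\in J$ and $u_i<1$, the weights $u_j/(1-u_i)$ for $j\in P_i$ sum to at most one at every variable of $S_i$. Applying (1) with $\mathbf y$ fixed gives

$$\alpha_{c,i}(\mathbf y)^{1-u_i}\le\prod_{j\in P_i}\kappa_{c,j}(\mathbf y)^{u_j}.$$

If $u_i=1$, then $P_i$ is empty and both sides equal one. We also have $\alpha_{c,0}=\prod_{j\in P_0}\kappa_{c,j}(\mathbf y)^{u_j}$, since every factor is $0$ or $1$. A second application of (1), now over $\mathbf y$, gives

$$\mathbb E_{\mathbf y}\,\psi_c\le\lambda^{1-\rho}f_c^\rho\prod_{j\in P}\kappa_{c,j}^{u_j}.$$

Now average over independent uniform $Z_j\in\mathcal F_j$ for $j\notin J$. By Jensen's inequality and Lemma 8, the last product has mean at most $(2f_c)^{u-\rho}$. Lemma 10 holds for every choice of these hole sets, so

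$$\sum_c\min\{f_c,\ \lambda^{1-\rho}(2f_c)^u\}\ge\frac{\lambda}{64l}.$$

The theorem follows from $f_c\le2Lw_c/s$. ∎

### 5.3 Comparison with HyperCube

Call an algorithm *HyperCube-style* if it covers $[n]^k$ by one hyperrectangle per machine, chosen independently of the data, and each machine can reconstruct every relation on the projections of its hyperrectangle. Any compression is allowed.

**Proposition 11.** *Under (2), every HyperCube-style algorithm has load $\Omega(s\lambda/\|\mathbf w\|_\tau)$.*

*Proof.* Machine $c$ alone settles every tuple in its projections. By Lemma 9, each projection has density at most $\max\{4f_c/\lambda,16/s\}$. By (1), the hyperrectangle has density at most the $\tau$-th power of this number. Summing over the machines gives $1\le\sum_c(4f_c/\lambda)^\tau+16p/s$. Finally, $16p/s\le1/2$ by (2), and $f_c\le 2Lw_c/s$. ∎

## 6 The Triangle Query

Theorem 7 leaves out one graph, and we now show that it has to. The *Loomis–Whitney join* on $k\ge3$ variables has one atom for each set of $k-1$ variables, and has $\tau=k/(k-1)$. For $k=3$ it is the triangle. In this section, hidden constants may also depend on a fixed $\delta\in(0,1]$.

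**Theorem 12.** *Assume (2), let $r<k$, and put $v=k/r$. If $\max_cw_c\le\varepsilon^\delta\|\mathbf w\|_v$, then $q$ can be computed in one round with load*

$$O\!\left(\frac{s\,\lambda^{1-r/k}\log\lambda}{\|\mathbf w\|_v}\right).$$

**Corollary 13.** *Under the same assumptions, the optimal load of the Loomis–Whitney join on $k$ variables is $\Omega(s\lambda^{1/k}/\|\mathbf w\|_\tau)$ and $O(s\lambda^{1/k}\log\lambda/\|\mathbf w\|_\tau)$.*

*Proof.* The upper bound is Theorem 12 with $r=k-1$. For the lower bound, apply Theorem 6 with all $u_j=1/(k-1)$ and a single atom in $J$. ∎

Formula (3) would give the exponent $1-1/k$ in place of $1/k$.

### 6.1 Filters with Disjoint False Positives

Let $t$ be the smallest power of two greater than $l$. A *line in direction $i$* is a set of $t$ points of $[t]^d$ that differ only in coordinate $i$.

**Lemma 14.** *Let $d$ and $h$ be integers with $1\le d\le\lambda\le h$. Let $X$ be the disjoint union of blocks $X_1,\dots,X_d$, each of size at most $h/\varepsilon$. Every $Z\subseteq X$ with at most $h$ elements per block can be encoded as strings indexed by $\sigma\in[t]^d$, each of $O(h\lambda\log\lambda)$ bits, such that:*

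1. *$\sigma$ and its string determine a filter $U_\sigma$ for $Z$;*
2. *for every $a\in X_i\setminus Z$ and every line in direction $i$, at most one $\sigma$ on the line has $a\in U_\sigma$.*

For $d=\Theta(\lambda)$, a string spends only $O(\log\lambda)$ bits per hole. Yet any two strings on a line in direction $i$ determine the holes of block $i$ exactly.

*Proof.* **Bins.** A random function $X_i\to[h]$ is injective on $Z\cap X_i$ with probability at least $h!/h^h\ge e^{-h}$. By the union bound, for each nonempty block some fixed list of $\lceil e^h\rceil|X_i|$ functions contains such a function for every admissible $Z$. The encoder picks one per block, at a total cost of $O(dh)$ bits. These functions divide $X$ into $h$ *bins*, each with at most one hole from each block.

**Vectors.** Let $D=\lceil100\lambda\rceil$. The random seed consists of independent standard Gaussian vectors $g_a\in\mathbb R^D$ for $a\in X$. For a hole $z$, let $g_z^\perp$ be the component of $g_z$ orthogonal to the vectors of the other holes in its bin. Put

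$$g_z^*=\begin{cases}g_z^\perp/\|g_z^\perp\|^2&\text{if }\|g_z^\perp\|^2\ge D/4,\\0&\text{otherwise.}\end{cases}$$

Then $\|g_z^*\|\le2/\sqrt D$, and $\langle g_{z'},g_z^*\rangle=0$ for every other hole $z'$ in the bin. If $g_z^*\ne0$, then $\langle g_z,g_z^*\rangle=1$.

**Exceptions.** Call $a\in X$ exceptional if one of the following holds:

- $\|g_a\|^2>4D$;
- $a$ is a hole and $g_a^*=0$;
- $a$ is not a hole, and a hole $z$ in the same block and bin has $\langle g_a,g_z^*\rangle\ge1/2$.

We use the standard tail bounds $\Pr[\chi^2_m\ge4m]\le e^{-m/2}$ and $\Pr[\chi^2_m\le m/2]\le e^{-m/16}$. The first event has probability at most $e^{-D/2}$. In the second, $\|g_a^\perp\|^2$ is chi-squared with at least $D-d+1\ge D/2$ degrees of freedom, so the probability is at most $e^{-D/32}$. In the third, $g_a$ is independent of $g_z^*$. Given $g_z^*$, the inner product is a centered Gaussian of variance at most $4/D$, so the probability is again at most $e^{-D/32}$.

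Each element is thus exceptional with probability at most $2e^{-D/32}\le\varepsilon^2$. By facts (a) and (b), a successful seed, the exceptional set $E$ and the set $E\cap Z$ can be described in $O(dh)$ bits. Every string contains this description and the description of the bins.

**Encoding.** For each bin $B$, define

$$\xi_{\sigma,B}=\sum_{i\in[d]}\ \sum_{z\in Z\cap X_i\cap B}\sigma_i\,g_z^*.$$

Round each coordinate to the nearest multiple of $1/(8D)$, and call the result $\tilde\xi_{\sigma,B}$. String $\sigma$ contains these $h$ rounded vectors. Since $\|\xi_{\sigma,B}\|\le2td/\sqrt D$, a coordinate takes $O(\log\lambda)$ bits. The string has $O(dh+hD\log\lambda)=O(h\lambda\log\lambda)$ bits.

The rounding error has norm at most $1/(16\sqrt D)$. For $a\notin E$, it changes an inner product with $g_a$ by at most $1/8$.

**Decoding.** An exceptional element is placed in $U_\sigma$ exactly when it is a hole. Any other element $a\in X_i\cap B$ is placed in $U_\sigma$ exactly when

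$$|\langle g_a,\tilde\xi_{\sigma,B}\rangle-\sigma_i|\le1/8.$$

A non-exceptional hole $z\in X_i\cap B$ has $\langle g_z,\xi_{\sigma,B}\rangle=\sigma_i$, so it passes this test. This proves property 1.

For property 2, suppose that $a\in(X_i\cap B)\setminus Z$ lies in both $U_\sigma$ and $U_{\sigma'}$, for distinct points $\sigma,\sigma'$ of a line in direction $i$. Then $a\notin E$. Let $\Delta=\sigma_i-\sigma'_i$. We have $\xi_{\sigma,B}-\xi_{\sigma',B}=\Delta g^*$, where $g^*=g_z^*$ if $X_i\cap B$ contains a hole $z$, and $g^*=0$ otherwise. The two tests and the two rounding errors give

$$|\Delta|\cdot|\langle g_a,g^*\rangle-1|\le1/2.$$

As $|\Delta|\ge1$, it follows that $\langle g_a,g^*\rangle\ge1/2$. This contradicts $a\notin E$. ∎

### 6.2 Evaluating Many Boxes at Once

A *team* is a set of $t^{kd}$ machines. We now let a team evaluate $d$ boxes simultaneously. The HyperCube coordinate along which a relation would normally be replicated serves as the index $\sigma$ of its code.

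**Lemma 15.** *Let $1\le d\le\lambda$. Let $\Lambda_1,\dots,\Lambda_d$ be dyadic boxes with sides at least $t^{d-1}/Q$, whose projections on the atoms have volume at most $\beta$. Some of the boxes may be absent. On balanced relations, a team can output all answers in these boxes with each member receiving $O(\beta t^{-rd}s\lambda\log\lambda)$ bits.*

*Proof.* Name each member by a family $(\sigma^x)_x$, with one vector $\sigma^x\in[t]^d$ for each variable $x$. Cut each side of each $\Lambda_i$ into $t^{d-1}$ equal intervals, indexed by $[t]^{d-1}$. The *$i$-th piece* of a member is the sub-box of $\Lambda_i$ whose interval along $x$ is indexed by $\sigma^x$ with coordinate $i$ deleted.

Fix an atom $S_j$ and a variable $x(j)$ outside it. The projections on $S_j$ of a member's $d$ pieces depend only on $(\sigma^x)_{x\in S_j}$. Each is a union of cells of volume at most $\mu=\beta t^{-r(d-1)}$.

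For each value of $(\sigma^x)_{x\in S_j}$, server $j$ applies Lemma 14 once, with $h=h(\mu)$. The blocks are disjoint copies of these $d$ projections, and an absent box gives an empty block. The server sends each corresponding member the string with index $\sigma^{x(j)}$. The strings have the claimed length.

A member outputs a point $\mathbf a$ of its $i$-th piece if, for every $j$, the copy of $a_j$ in block $i$ avoids its filter. Only answers are output.

Conversely, let $\mathbf a\in\Lambda_i$ be an answer. It lies in the $i$-th piece of exactly $t^k$ members, because it determines every $\sigma^x$ except for coordinate $i$. For a given $j$, split these members into $t^{k-1}$ classes according to the vectors $\sigma^x$ with $x\ne x(j)$. The members of a class receive strings from the same application of Lemma 14, and their indices form a line in direction $i$. So at most one member of each class has $a_j$ in its filter. Over all atoms, at most $lt^{k-1}<t^k$ members are blocked, and any other member outputs $\mathbf a$. ∎

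### 6.3 Forming the Teams

*Proof of Theorem 12.* If $\lambda$ is bounded by a constant, the claim follows from Theorem 1, because $L^*\le s\lambda/\|\mathbf w\|_\tau\le s\lambda/\|\mathbf w\|_v$. So assume that $\lambda$ is large in terms of $q$ and $\delta$. Let $d=\lfloor\delta\lambda/(2k\log t)\rfloor=\Theta(\lambda)$. The team size then satisfies $t^{kd}\le\varepsilon^{-\delta/2}$.

Round every weight down to a power of two, and form as many teams of equal rounded weight as possible. The $v$-th powers of all rounded weights sum to at least $2^{-v}\|\mathbf w\|_v^v$. Fewer than $t^{kd}$ machines of each rounded weight are left over. By a geometric sum, they contribute at most

$$2t^{kd}\max_cw_c^v\le2\varepsilon^{\delta/2}\|\mathbf w\|_v^v\le2^{-v-1}\|\mathbf w\|_v^v.$$

Represent a team of rounded weight $\omega$ by $d$ virtual machines of weight $\omega$. There are at most $p$ virtual machines, and the $v$-norm $W$ of their weights satisfies

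$$W\ge\left(2^{-v-1}d\,t^{-kd}\right)^{1/v}\|\mathbf w\|_v=\Omega\!\left(d^{r/k}t^{-rd}\|\mathbf w\|_v\right).$$

Discard those with $\omega/W<1/(2p)$. They contribute at most $1/2$ to $\sum(\omega/W)^v=1$. Give each remaining virtual machine the size $f=\min\{1,2\omega/W\}$, so that $\sum f^v\ge1$. Apply Lemma 2 with the cover $v_i=1/r$. The resulting boxes have sides at least $1/p$, and $1/p\ge t^{d-1}/Q$ because $t^{kd}\le p$.

Each team now evaluates its at most $d$ boxes by Lemma 15, with $\beta=O(\omega/W)$. The boxes cover the space, so all answers are output. A member $c$ has $w_c\ge\omega$ and receives

$$O\!\left(\frac{\omega}{W}\,t^{-rd}s\lambda\log\lambda\right)=O\!\left(w_c\cdot\frac{s\lambda^{1-r/k}\log\lambda}{\|\mathbf w\|_v}\right)$$

bits. ∎

## 7 Conclusion

We determined how much of the density factor $\gamma=\Theta(\lambda)$ in the lower bound of Frisk and Koutris can be recovered for binary relations, for algorithms that never err and under (2). On large clusters without a dominant machine, the answer is $\Theta(\gamma^{1/\tau})$ for every graph but the triangle. For the triangle it is $\gamma^{1/3}$, up to a factor $\log\gamma$. On such clusters, whenever $\tau>1$ and $\theta$ tends to one, it is suboptimal to send machines exact copies of their data.

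For the triangle, the factor $\log\gamma$ remains open, as does the case of few machines. For higher arities, our bounds do not always meet outside Theorem 7 and Corollary 13. We also do not know whether Theorem 6 holds for algorithms that may err.
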